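# Minimax optimal prediction bands for unknown noise with kernel sum-of-squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (SoS) methods learn a conformal score by fitting a band that covers every training point, and then rescale this band on calibration data. Full coverage makes the learning problem convex. We study what it costs in local coverage. First, we show that the cost is exponential: under Gaussian noise, the local coverage error can decrease no faster than a power of $1/\log n$, even when an oracle selects the hyperparameters. Second, we remove this obstruction by adding a constant to the diagonal of the kernel matrix. With a new tuning rule, the same convex problem becomes minimax optimal, up to logarithmic factors, for *each* symmetric log-concave noise law, without knowing that law. For Sobolev smoothness $s$ in dimension $d$, the rate ranges from $n^{-s/(2s+d)}$ for Gaussian noise to $n^{-s/(s+d)}$ for uniform noise. The matching lower bound covers all interval scores, including those built with knowledge of the noise law and the regression function.

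## 1 Introduction

A prediction band is informative when its width follows the local variability of the response. Conformal prediction (CP) guarantees coverage on average over the inputs for any score function. Whether coverage is also right in each region of the input space depends on how the score is learned.

Liang (2022) and Fan et al. (2023) proposed to learn the score with the kernel SoS models of Marteau-Ferey et al. (2020), under the constraint that the band contains all the training data. Allain et al. (2025, 2026) generalized this problem, derived a scalable dual, and tuned its lengthscale with the Hilbert–Schmidt independence criterion (HSIC). This approach assumes that a band fitted to the most extreme observations has the right shape at level $1-\alpha$. The guarantees of Liang and Fan et al. concern marginal coverage and average width. They leave open how accurately the shape is learned, and whether a full-coverage problem can be statistically optimal. We answer both questions.

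**Outline and contributions.** Section 2 presents the setting and related work. Section 3 studies the existing problem, and Section 4 its modification. Proofs are in Appendix A. We establish the following.

- Under Gaussian noise, the existing problem can need $\exp(\Delta^{-c})$ observations to reach local coverage error $\Delta$, however it is tuned within a wide range (Theorem 1).
- A nugget in the kernel turns the coverage constraint into a convex loss, and the existing dual formulation still applies (Proposition 1).
- Solving $O(\log^2 n)$ such problems and selecting one on validation data attains an explicit rate $r_n$, determined by the unknown noise law (Theorem 2).
- For every symmetric log-concave noise law, $r_n$ is the minimax rate up to logarithmic factors (Theorem 3).

## 2 Conformal prediction and kernel sum-of-squares

### 2.1 Conformal prediction

**Split conformal prediction.** A score $S(x,y)$ is learned on pre-training data. Its adjusted $(1-\alpha)$-quantile $\widehat q_\alpha$ on independent calibration data defines the set $\widehat C(x)=\{y:S(x,y)\le\widehat q_\alpha\}$, whose marginal coverage is at least $1-\alpha$. Kernel SoS uses the normalized score
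$$S(x,y)=|y-\widehat m(x)|\big/\sqrt{\widehat f(x)},$$
with $S=+\infty$ where $\widehat f=0$.

**Measuring adaptivity.** For a fixed score, let $F_x$ be the distribution function of $S(X,Y)$ given $X=x$, and let $F=\mathbb E F_X$. The *local coverage error* is
$$\Delta(S)=\mathbb E\,\|F_X-F\|_\infty .$$
For every level $\alpha$ and region $\omega$, conditionally on all the data,
$$\big|\mathbb P(Y\in\widehat C(X)\mid X\in\omega)-\mathbb P(Y\in\widehat C(X))\big|\le \frac{\Delta(S)}{\mathbb P(X\in\omega)} .$$
Deutschmann et al. (2023) control the same deviation through mutual information, and Laplante (2026) uses a pointwise Kolmogorov distance. Min et al. (2026) give upper bounds on conditional miscoverage for several other conformal methods.

**The model.** A normalized score can be independent of $X$ only if the absolute residuals form a scale family. We therefore consider i.i.d. data with
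$$Y=m_0(X)+\sigma(X)\,\varepsilon,\qquad X\in\mathcal X=[0,1]^d .$$
The noise $\varepsilon$ is independent of $X$ and has an unknown symmetric log-concave density, normalized by $\mathbb E|\varepsilon|=1$.

Let $k_\theta$ be the isotropic Matérn kernel with smoothness $\nu>0$, lengthscale $\theta$ and $k_\theta(x,x)=1$. Its spectral density is proportional to $\theta^d(1+\theta^2|\xi|^2)^{-s}$, where $s=\nu+d/2$. Write $\mathcal H_\theta$ for its reproducing kernel Hilbert space on $\mathcal X$. Then $\mathcal H=\mathcal H_1$ is the Sobolev space of order $s$. Fix a known $B\ge2\|1\|_{\mathcal H}$. We assume that the density of $X$ lies in $[1/B,B]$ and that $(m_0,\sigma)$ belongs to
$$\Theta=\{(m_0,\sigma):\ \|m_0\|_{\mathcal H}\le B,\ \|\sigma\|_{\mathcal H}\le B,\ \sigma\ge1/B\}.$$
Throughout, $L=\log n$ and $P_n$ is the average over the $n$ pre-training points. Constants $c,C,n_0$ depend only on $(d,\nu,B)$.

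### 2.2 Kernel sum-of-squares

**Full coverage.** Given a kernel $k^f$ with feature map $\phi$, an operator $A\succeq0$ defines the non-negative function $f_A(x)=\langle\phi(x),A\phi(x)\rangle$. The problem of Allain et al. (2025) is
$$\min_{\|m\|_{\mathcal H}\le B,\ A\succeq0}\ aP_n(Y-m)^2+\Omega(A)\quad\text{s.t.}\quad f_A(X_i)\ge(Y_i-m(X_i))^2,\ \ i\le n, \tag{1}$$
where
$$\Omega(A)=bP_nf_A+\lambda_1\operatorname{tr}A+\lambda_2\|A\|_F^2 .$$
The choice $b=\lambda_2=0$ gives the trace objective of Liang (2022).

**Interpolation and soft margins.** Problem (1) is a one-sided form of interpolation. Minimum-norm interpolation with Sobolev kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022), and adding a spike to the kernel repairs it (Haas et al., 2023). These results motivated ours, but do not apply to inequality constraints followed by a free rescaling. For support vector machines, it is classical that a diagonal term turns a hard margin into a squared soft margin (Cristianini and Shawe-Taylor, 2000). Soft tubes of variable width appear in Schölkopf et al. (2000).

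**Adapting to the noise.** Kao et al. (2024) tune a convex loss to exploit unknown sharp edges of the noise in location estimation. Compton and Valiant (2025) attain noise-specific location rates for symmetric log-concave laws, and Compton and Schramm (2026) give a polynomial-time procedure for linear regression with such errors. These are the closest predecessors of Theorem 2. In nonparametric regression, Jirak et al. (2014) adapt to one-sided errors with polynomial behavior at the endpoint. The $\rho$-estimators of Baraud et al. (2017) allow very general noise, but are not defined by convex problems. We are not aware of an earlier convex procedure that attains the noise-specific nonparametric rate over all symmetric log-concave laws.

## 3 The price of full coverage

Let $X'$ be an independent copy of $X$, and set
$$\pi=\mathbb P\big(\sigma^2(X)+\sigma^2(X')<\mathbb E\sigma^2(X)\big).$$
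This probability is positive whenever $\min\sigma^2<\frac12\mathbb E\sigma^2(X)$. The scale function in the first test case of Allain et al. (2025) satisfies this condition.

**Theorem 1 (Logarithmic barrier).** *Let $\varepsilon$ be Gaussian and fix $(m_0,\sigma)\in\Theta$. There is $C_1=C_1(d,\nu)$ such that the following holds with probability at least $\pi-o(1)$. Simultaneously for all*
$$a,\lambda_1,\lambda_2\ge0,\qquad \lambda_1+\lambda_2>0,\qquad 0\le b\le n(\lambda_1+\lambda_2),\qquad\theta\ge n^{-1/d},$$
*the score of every solution of (1) with $k^f=k_\theta$ satisfies*
$$\Delta(S)\ge(\log n)^{-C_1}.$$

The range contains the recommended values $\lambda_1=\lambda_2=1$ and $b\in\{10,100\}$, with every lengthscale above the typical spacing of the design. Since the statement is simultaneous, it covers tuning by HSIC, by cross-validation, or by an oracle.

The proof shows that a band of almost the right shape can reach the largest residuals only through narrow spikes. A few wider bumps then satisfy all active constraints at a lower cost, which contradicts optimality.

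## 4 Kernel SoS with a nugget

### 4.1 Learning the score

We keep problem (1), including its coverage constraints, and use the kernel
$$k^f(x,x')=k_1(x,x')+\delta\,\mathbf 1\{x=x'\}.$$
For $\tau\in(0,1]$ and $\lambda>0$, set
$$a=0,\qquad b=\frac{\tau(1+\tau)}{\lambda},\qquad\lambda_1=1,\qquad\lambda_2=\lambda^2,\qquad\delta=\frac{n\lambda}{1+\tau}. \tag{2}$$
The dual of Allain et al. (2025) applies after adding $\delta I$ to the kernel matrix. For an operator $A\succeq0$ on $\mathcal H$, define
$$J(m,A)=P_n\Big[\big(|Y-m|-\sqrt{f_A}\big)_+^2+\tau f_A\Big]+\lambda\operatorname{tr}A,$$
and let $J^\star$ be its infimum subject to $\|m\|_{\mathcal H}\le B$.

**Proposition 1 (Effect of the nugget).** *Away from the training inputs, the solution of (1) with the choices (2) equals $(\widehat m,(1+\tau)^2\widehat f)$, where $\widehat f=f_{\widehat A}$ for an operator $\widehat A\succeq0$ on $\mathcal H$, and*
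$$J(\widehat m,\widehat A)\le J^\star+4\lambda(J^\star)^2 .$$

The factor $(1+\tau)^2$ disappears in calibration. For every $\tau$, the population version of the loss is minimized at $(m_0,t^2\sigma^2)$, where $t$ solves
$$\tau t=\mathbb E(|\varepsilon|-t)_+ . \tag{3}$$
Thus every $\tau$ targets the correct shape. Its value determines which part of the noise distribution is used to learn that shape.

### 4.2 Hyperparameter tuning

**The tail profile.** Let $g$ and $G$ be the density and survival function of $R=|\varepsilon|$. For $p\in(0,1]$, define $z_p\ge0$ by $G(z_p)=p$, and put
$$W(p)=p/g(z_p).$$
This is the distance over which a tail of mass $p$ decays. A small $W(p)$ indicates a sharp edge, but only about $np$ observations lie beyond that edge. The rate that balances these two effects is
$$r_n=\inf_{0<p\le1}\ \max\left\{\Big(\frac{W(p)^2}{np}\Big)^{\frac s{2s+d}},\ (np)^{-\frac sd}\right\}. \tag{4}$$
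Since $p\le W(p)\le2$ (Lemma 1), we always have $n^{-s/(s+d)}\le r_n\le 2n^{-s/(2s+d)}$. Direct substitution gives the following examples.

| Noise | Order of $r_n$ |
|---|---|
| Gaussian, Laplace, logistic | $n^{-s/(2s+d)}$ |
| $g(z)\propto(T-z)_+^{\gamma-1}$ with $1<\gamma\le2$ | $n^{-s/(\gamma s+d)}$ |
| Uniform | $n^{-s/(s+d)}$ |

**Candidates.** A candidate is a pair $(p,w)$ of integer powers of two, where $w$ is a guess for $W(p)$. With $n'=n/L^6$, put
$$r=\Big(\frac{w^2}{n'p}\Big)^{\frac s{2s+d}},\qquad\tau=pw,\qquad\lambda=pr^2L .$$
We keep the $O(L^2)$ pairs with $p\le1/2$, $w\le2$ and $r\le\min(w,1)$, and solve (1)–(2) for each. To a candidate we attach the partition of $\mathcal X$ into cubes $Q$ of side $h=1/\lfloor r^{-1/s}\rfloor$, and the norm
$$\|e\|_h=\sum_Qh^d\sup_Q|e|\ \ge\ \|e\|_{L^1}.$$

**Proposition 2 (Accuracy of a candidate).** *Let $n\ge n_0$ and suppose that $W(p)\le Kw$, where $1\le K\le L^4$. Let $t$ solve (3). With probability at least $1-Cn^{-2}$,*
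$$\|\widehat m-m_0\|_h+\big\|\sqrt{\widehat f}-t\sigma\big\|_h\le CL(K+L)\,r .$$

**Selection.** It remains to test the guess $w$. On $n$ independent validation points, compute
$$Z_i=|Y_i-\widehat m(X_i)|-\sqrt{\widehat f(X_i)} .$$
If a cube $Q$ contains $N_Q\ge1$ validation points, let $q_Q(u)$ be the $\lceil uN_Q\rceil$-th largest of their values $Z_i$. We *accept* the candidate if
$$\min_Q\big[q_Q(p/64)-q_Q(p/8)\big]\le L^3w. \tag{5}$$
We select the accepted candidate with the smallest $r$, or any candidate if none is accepted. Let $\widehat S$ be its normalized score, with $\widehat f$ replaced by $\max(\widehat f,1/n)$.

The test is valid because fitting errors cannot make the edge of the noise look more than a constant factor sharper than it is.

### 4.3 Optimality for every noise law

**Theorem 2 (Upper bound).** *Let $n\ge n_0$. For every symmetric log-concave noise law and every $(m_0,\sigma)\in\Theta$, with probability at least $1-1/n$,*
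$$\Delta(\widehat S)+\|\widehat m-m_0\|_{L^1}+\big\|\sqrt{\widehat f}/t-\sigma\big\|_{L^1}\le C(\log n)^{11}\,r_n,$$
*where $t$ solves (3) for the selected candidate. In particular, $\mathbb E\Delta(\widehat S)\le C(\log n)^{11}r_n$.*

Call a real-valued score an *interval score* if, for each $x$, its sublevel sets are intervals and its level sets have Lebesgue measure zero. Examples are normalized scores with $\widehat f>0$ and the score of conformalized quantile regression (Romano et al., 2019).

**Theorem 3 (Lower bound).** *Let $n\ge n_0$, and fix any symmetric log-concave noise law and any design density as above. Every procedure that constructs an interval score $S$ from $2n$ observations satisfies*
$$\sup_{(0,\sigma)\in\Theta}\mathbb E\Delta(S)\ge c\,r_n/(\log n)^2 .$$
*The procedure may know the noise law, the design density, and that $m_0=0$.*

The calibrated band also approaches $C^\star(x)=[m_0(x)\pm z_\alpha\sigma(x)]$, the shortest interval with conditional coverage $1-\alpha$.

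**Corollary 1.** *Fix $\alpha\in(0,1)$ and calibrate $\widehat S$ on $n$ further observations. The marginal coverage is at least $1-\alpha$, and the endpoints of $\widehat C$ are within $O_{\mathbb P}(L^{11}r_n+n^{-1/2})$ of those of $C^\star$ in $L^1$.*

**Remark 1.** The candidate $(p,w)=(1/2,2)$ satisfies the hypothesis of Proposition 2 with $K=1$ for every noise law. For large $n$, its values of $(a,b,\lambda_1,\lambda_2,\theta)$ lie in the range of Theorem 1. The nugget alone therefore separates a logarithmic rate from a polynomial one.

## 5 Limitations

- The upper bound assumes a location-scale model with symmetric log-concave noise. Skewed and heavy-tailed laws are not covered.
- The procedure adapts to the noise, but $s$ and $B$ are known.
- The logarithmic factors are not optimized. The tuning rule is designed for the proof and has not been evaluated numerically.
- Theorem 1 concerns isotropic lengthscales in the stated range, with a fixed norm constraint on $m$. It does not identify the best exponent $C_1$.

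## 6 Conclusion

With a Matérn kernel, covering all the training data can make local coverage exponentially expensive. With a nugget, the same convex problem learns the band from whichever part of the noise distribution is most informative. That part can be located from the data, and the resulting score is within logarithmic factors of the minimax rate for known noise.

## A Proofs

Throughout the appendix, $n$ is sufficiently large.

### A.1 Tools

**Lemma 1.** *The function $W$ is nondecreasing and $W(p)/p$ is nonincreasing. For $y\ge0$,*
$$p\big(1-y/W(p)\big)\le G(z_p+y)\le p\,e^{-y/W(p)}. \tag{6}$$
*Consequently $pW(p)/2\le\mathbb E(R-z_p)_+\le pW(p)$, $g\le1$, and $p\le W(p)\le2$. For $v>0$, the total variation distance between $\varepsilon$ and $v\varepsilon$ is at most $1-\min(v,1/v)\le|v-1|$.*

*Proof.* The density $g$ is nonincreasing and log-concave, so its hazard rate $g/G$ is nondecreasing. This gives both monotonicity claims and (6). Integrating (6) bounds $\mathbb E(R-z_p)_+$. At $p=1$, this bound and $\mathbb ER=1$ give $1\le W(1)=1/g(0)\le2$. Finally, for $v\ge1$ the density of $vR$ is at least $g/v$. The case $v<1$ follows by rescaling. ∎

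For a partition into cubes of side $h$, let $\Pi$ be the cubewise $L^2$ projection onto polynomials of degree less than $s$.

**Lemma 2.** *For $u\in\mathcal H_\theta$,*
$$\sum_Q\sup_Q|u-\Pi u|^2\le C(h/\theta)^{2\nu}\|u\|_{\mathcal H_\theta}^2 .$$
*If $\theta/2<h\le\theta$, then also $\sum_Q\sup_Q|u|^2\le C\|u\|_{\mathcal H_\theta}^2$.*

*Proof.* On the unit cube, Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give $\sup|u-\Pi u|\le C|u|_{H^s}$, where the right side is the Sobolev seminorm. Also $\sup|\Pi u|\le C\|u\|_{L^2}$. Rescale and sum over cubes. The form of the spectral density gives $|u|_{H^s}^2\le C\theta^{-2\nu}\|u\|^2_{\mathcal H_\theta}$ and $\|u\|_{L^2}^2\le C\theta^d\|u\|^2_{\mathcal H_\theta}$. ∎

We write $\psi_x\in\mathcal H_\theta$ for the representer of $u\mapsto(u-\Pi u)(x)$. We also use three standard facts.

- **Sobolev calculus.** The space $\mathcal H$ is an algebra and embeds in the Hölder space $C^\beta$, with $\beta=\min(\nu,1)/2$. On $\Theta$, $\|1/\sigma\|_{\mathcal H}\le C$. Expanding $A\succeq0$ in eigenfunctions gives $\|f_A\|_{\mathcal H}\le C\operatorname{tr}A$.
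- **Polynomials.** For $P$ of bounded degree, $\sup_Q|P|\le C\sup_E|P|$ whenever $E\subset Q$ and $|E|\ge|Q|/2$. This is the Remez inequality of Brudnyi and Ganzburg (1973). Also, if $Q$ is split into a sufficiently large fixed number of equal subcubes, then $|P|\ge\frac12\sup_Q|P|$ on one of them.
- **Bernstein's inequality** (Pinelis and Sakhanenko, 1986). Let $U_i$ be i.i.d. and centered in a separable Hilbert space, with $\mathbb E\|U\|^k\le k!\,vM^{k-2}$ for all $k\ge2$. Then $\|P_nU\|\le C(\sqrt{vy/n}+My/n)$ with probability at least $1-2e^{-y}$.

### A.2 Proof of Theorem 1

Rescaling $\sigma$ changes only constants, so take $\varepsilon$ standard Gaussian. For a solution $(\widehat m,\widehat A)$, put
$$\widehat f=f_{\widehat A},\qquad\mu=(\widehat m-m_0)/\sigma,\qquad v=\sqrt{\widehat f}/\sigma .$$
Then $\|\mu\|_{C^\beta}\le M$ for a constant $M$, and the constraints read $|\varepsilon_i-\mu(X_i)|\le v(X_i)$. Call $i$ *active* if equality holds.

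Suppose that $A_0\succeq0$ satisfies the active constraints. Then $(1-u)\widehat A+uA_0$ is feasible for small $u>0$, so convexity gives
$$\Omega(A_0)\ge\Omega(\widehat A). \tag{7}$$
We assume $\Delta(S)<\bar\Delta:=L^{-C_1}$ and contradict (7).

Let $\eta=L^{-2}$, and let $K$ be the smallest power of two with $K^{2\nu}\ge L^{12}$. Choose $\kappa=L^{-C_0}$ such that $\kappa K^d\le L^{-5}$ and $\kappa^{\beta/d}\le L^{-3}$. The exponent $C_1$ is chosen last.

**Step 0: the event.** A *block* is a set of indices that are consecutive when the sample is sorted by $\varepsilon_i$. The following hold with probability $1-o(1)$.

(a) We have $\max_i|\varepsilon_i|\le2\sqrt L$. The two largest $\varepsilon_i$ differ by more than $1/L$, as do the two smallest. The block $T=\{i:\varepsilon_i>M+1\}$ has at least $cn$ elements.

(b) For every block $I$ and dyadic cube $Q$, $\#\{i\in I:X_i\in Q\}\le C(|I||Q|+L)$.

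(c) For every interval $J$, each of $\#\{i:\varepsilon_i\in J\}$ and $n\mathbb P(\varepsilon\in J)$ is at most twice the other plus $CL$.

For (a), the extreme Gaussian spacings multiplied by $\sqrt{2L}$ have an exponential limit law. For (b), use the independence of $X$ and $\varepsilon$, Chernoff's bound, and a union bound over blocks and cubes of volume at least $1/n$. Smaller cubes are contained in the smallest of these. Property (c) is the usual relative deviation bound for intervals.

Let $i_+$ and $i_-$ index the largest and smallest $\varepsilon_i$. Their inputs are independent copies of $X$. Hence, with probability at least $\pi-o(1)$, we also have

(d) $\sigma^2(X_{i_+})+\sigma^2(X_{i_-})\le P_n\sigma^2-1/L$.

These events do not involve the hyperparameters. The rest of the proof is deterministic.

**Step 1: a small error forces the right shape.** Let $\mathcal X_0=\{x:\|F_x-F\|_\infty\le\bar\Delta^{1/2}\}$. Its complement has volume at most $C\bar\Delta^{1/2}$. If $v$ vanishes at one point of $\mathcal X_0$, it vanishes on all of $\mathcal X_0$, and we set $z=0$.

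Otherwise, fix $x_0\in\mathcal X_0$ and set $z=v(x_0)$. For $x\in\mathcal X_0$, the laws of $|\varepsilon-\mu(x)|$ and $(v(x)/z)|\varepsilon-\mu(x_0)|$ are within $2\bar\Delta^{1/2}$ in Kolmogorov distance. Since $\mu$ is bounded, this forces $v(x)/z\in[c,C]$. Integrating the Gaussian tails shows that their second and fourth moments differ by at most $C\bar\Delta^{1/4}$. For a constant $\mu$,
$$\mathbb E(\varepsilon-\mu)^2=1+\mu^2,\qquad\frac{\mathbb E(\varepsilon-\mu)^4}{(1+\mu^2)^2}=3-2\Big(\frac{\mu^2}{1+\mu^2}\Big)^2 .$$
It follows that $\big||\mu(x)|-|\mu(x_0)|\big|$ and $|v(x)/z-1|$ are at most $C\bar\Delta^{1/16}$.

Every point of $\mathcal X$ is within $C\bar\Delta^{1/(2d)}$ of $\mathcal X_0$. By Hölder continuity, $|\mu|$ is therefore nearly constant on all of $\mathcal X$. By connectedness, $\mu$ is either uniformly small or of constant sign. Taking $C_1$ large, we obtain
$$|\mathcal X\setminus\mathcal X_0|\le\kappa/4,\qquad |v-z|\le L^{-3}z\ \text{ on }\mathcal X_0, \tag{8}$$
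and, if $z>0$, a constant $\mu_0$ with $\|\mu-\mu_0\|_\infty\le\eta$.

Define the set of deviations
$$\mathcal U=\{x:|v(x)-z|>\eta(1+z)\}.$$
If $z=0$, then $X_i\in\mathcal U$ for all $i\in T$. If $z>0$, let $J_\pm$ be the closed intervals with centers $\mu_0\pm z$ and radius $2\eta(1+z)$. Call $i$ *outer* if $\varepsilon_i$ lies above $J_+$ or below $J_-$. The constraints show that:

- every outer index has $X_i\in\mathcal U$;
- every active index has $X_i\in\mathcal U$ or $\varepsilon_i\in J_+\cup J_-$.

Moreover, if $J_+$ or $J_-$ contains some $\varepsilon_i$, then $z\le C\sqrt L$, and both intervals have length at most $CL^{-3/2}$.

**Step 2: the set $\mathcal U$ is nonempty.** Suppose that it is empty. The constraints on $T$ give $z\ge1/2$, so $|v/z-1|\le3\eta$ everywhere. There are no outer indices. By (a), only $i_+$ and $i_-$ can be active. Set
$$A_0=\sum_{i\text{ active}}\widehat f(X_i)\,\phi(X_i)\otimes\phi(X_i).$$
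This operator satisfies the active constraints. Each of $P_nf_{A_0}$, $\operatorname{tr}A_0$ and $\|A_0\|_F$ is at most $\sum_{i\text{ active}}\widehat f(X_i)$. By (d), this sum is at most
$$(1+3\eta)^2z^2(P_n\sigma^2-1/L)<(1-3\eta)^2z^2P_n\sigma^2\le P_n\widehat f\le\|\widehat A\|_F\le\operatorname{tr}\widehat A .$$
This contradicts (7).

**Step 3: the active points occupy few cubes.** By (8) and continuity of $v$, the closure of $\mathcal U$ has volume at most $\kappa/4$. Consider the total volume of the dyadic cubes of side $\rho$ that meet $\mathcal U$. It equals $1$ at $\rho=1$, eventually falls below $\kappa$, and decreases by a factor at most $2^d$ when $\rho$ is halved. We can therefore choose $\rho$ so that the number $N$ of these cubes satisfies
$$\kappa\le N\rho^d\le2^d\kappa .$$
If all inputs of a block $I$ lie in $\mathcal U$, then (b) gives $|I|\le CN(|I|\rho^d+L)$, and hence $|I|\le CLN$.

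When $z=0$, apply this to $T$ to obtain $n\le CLN$. When $z>0$, apply it to the two blocks of outer indices. If $J_+$ contains a sample value, its Gaussian mass is at most $C$ times the mass above it, because the hazard rate on $J_+$ is $O(\sqrt L)$. The symmetric statement holds for $J_-$. By (c), at most $CLN$ sample values lie in $J_+\cup J_-$. In either case,
$$\text{the active inputs lie in at most }CLN\text{ dyadic cubes of side }\rho. \tag{9}$$

**Step 4: deviations are expensive.** Suppose that vectors $\zeta_1,\dots,\zeta_j$ satisfy $\sum_l\zeta_l\otimes\zeta_l\preceq E^{-1}I$, and that $\langle\zeta_l,\widehat A\zeta_l\rangle\ge e$ for every $l$. Pairing $\widehat A$ with this sum, whose rank is at most $j$, gives
$$\operatorname{tr}\widehat A\ge jeE,\qquad\|\widehat A\|_F^2\ge je^2E^2. \tag{10}$$

Let $u(x)=\widehat A^{1/2}\phi(x)$, so that $\|u(x)\|=\sigma(x)v(x)$, and use $\Pi$ at side $\rho$. By (8), at least $N/2$ of the cubes meeting $\mathcal U$ have at least half their volume in $\mathcal X_0$. Fix such a cube $Q$, let $\sigma_Q$ be a value of $\sigma$ on it, and put
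$$e_Q=\sup_Q\|u-\Pi u\|=\sup_{x\in Q}\langle\psi_x,\widehat A\psi_x\rangle^{1/2}.$$
The oscillation of $\sigma$ on $Q$ is at most $C\kappa^{\beta/d}\le CL^{-3}$. Thus, on $Q\cap\mathcal X_0$,
$$\big|\|\Pi u\|-z\sigma_Q\big|\le e':=e_Q+CL^{-3}z .$$
By the Remez inequality, the polynomial $\|\Pi u\|^2-z^2\sigma_Q^2$ is bounded in absolute value by $Ce'(z\sigma_Q+e')$ on all of $Q$. Considering $z\sigma_Q\ge e'$ and $z\sigma_Q<e'$ separately, we get $\big|\|\Pi u\|-z\sigma_Q\big|\le Ce'$ on $Q$.

Evaluating at a point of $\mathcal U\cap Q$ gives $\eta(1+z)\le Ce'$, so $e_Q\ge c\eta$. Choose a point nearly attaining $e_Q$ in each such cube. With $E=(\theta/\rho)^{2\nu}$, Lemma 2 and (10) yield
$$\Omega(\widehat A)\ge cb+c\eta^4N(\lambda_1E+\lambda_2E^2). \tag{11}$$
The term $cb$ comes from $\widehat f(X_i)\ge c$ for $i\in T$.

**Step 5: a cheaper competitor.** Let $\rho'$ be the largest dyadic side not exceeding $\min(K\rho,\theta)$, and let $E'=(\theta/\rho')^{2\nu}\ge1$. Note that $K\rho\le1$. Let $\mathcal Q$ be the family of cubes of side $\rho'$ that contain an active input. By (9),
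$$|\mathcal Q|\rho'^d\le CL\kappa K^d .$$

For $Q\in\mathcal Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $Q$ and supported on $Q$ and its neighbors. The supports have bounded overlap, and
$$(1+\theta^2|\xi|^2)^s\le(\theta/\rho')^{2s}(1+\rho'^2|\xi|^2)^{\lceil s\rceil}.$$
Consequently $\|\sum_Qa_Q\chi_Q\|_{\mathcal H_\theta}^2\le CE'\sum_Qa_Q^2$ for all coefficients $a_Q$.

All squared residuals are at most $CL$. Hence $A_0=CL\sum_{Q\in\mathcal Q}\chi_Q\otimes\chi_Q$ satisfies the active constraints. Using (b) for the first bound,
$$P_nf_{A_0}\le CL|\mathcal Q|(\rho'^d+L/n),\qquad\operatorname{tr}A_0\le CL|\mathcal Q|E',\qquad\|A_0\|_F^2\le CL^2|\mathcal Q|E'^2 .$$
Since $b/n\le\lambda_1+\lambda_2$,
$$\Omega(A_0)\le CL^2|\mathcal Q|\,(b\rho'^d+\lambda_1E'+\lambda_2E'^2). \tag{12}$$

If $K\rho\le\theta$, then $|\mathcal Q|\le CLN$ and $E'=K^{-2\nu}E$. Equations (11) and (12) give
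$$\Omega(A_0)/\Omega(\widehat A)\le CL^3(\kappa K^d+L^8K^{-2\nu})\le C/L .$$

If $K\rho>\theta$, then $\theta/2<\rho'\le\theta$. By (b) and $n\theta^d\ge1$, the inputs of $T$ meet at least $c\theta^{-d}/L$ cubes of side $\rho'$. Apply (10) to one vector $\phi(X_i)$ from each of them, using the second bound of Lemma 2. This gives
$$\Omega(\widehat A)\ge cb+c(\lambda_1+\lambda_2)\theta^{-d}/L .$$
By (12), $\Omega(A_0)/\Omega(\widehat A)\le CL^4\kappa K^d\le C/L$.

Both cases contradict (7). ∎

### A.3 Proof of Proposition 1

The inputs are almost surely distinct. Let $\phi$ be the feature map of $k_1$. The training features are $\phi_i=(\phi(X_i),\sqrt\delta\,\mathbf e_i)\in\mathcal H\oplus\mathbb R^n$. The solution is supported on their span, since compressing an operator to that span preserves the constraints and decreases the penalty. At any other input, its value is therefore given by its compression to $\mathcal H$.

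For $A\succeq0$ on $\mathcal H\oplus\mathbb R^n$, let $A'$ be this compression. Set $u_i=A^{1/2}(\phi(X_i),0)$ and $v_i=A^{1/2}\phi_i$. Without the Frobenius term, the objective is
$$\Omega_0(A)=\operatorname{tr}A'+\delta^{-1}\sum_i\big(\tau\|v_i\|^2+\|v_i-u_i\|^2\big).$$
The constraints are $\|v_i\|\ge|Y_i-m(X_i)|$. For fixed $A'$, the $v_i$ can be chosen freely, by taking $A=T^*T$ with $T=A'^{1/2}$ on $\mathcal H$ and $T\mathbf e_i$ arbitrary. Completing the square shows that the minimum of the $i$-th summand is
$$(1+\tau)\left[\Big(|Y_i-m(X_i)|-\frac{\|u_i\|}{1+\tau}\Big)_+^2+\tau\frac{\|u_i\|^2}{(1+\tau)^2}\right].$$
Hence the minimum of $\Omega_0$ for fixed $(m,A')$ is $(1+\tau)^2\lambda^{-1}J\big(m,A'/(1+\tau)^2\big)$. Its overall infimum is $V=(1+\tau)^2J^\star/\lambda$.

Since $\|A\|_F\le\Omega_0(A)$, the optimal value including the Frobenius term is at most $V+\lambda^2V^2$. Take $\widehat A=A'/(1+\tau)^2$ for the solution, and multiply this bound by $\lambda/(1+\tau)^2$. ∎

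### A.4 Proof of Proposition 2

**Step 1: the threshold.** Lemma 1 gives $1-t\le\tau t\le2e^{-t/2}$. Since $n^{-C}\le\tau\le1$, we have $1/2\le t\le CL$. Put $p_t=G(t)$ and $w_t=W(p_t)$. Then
$$p_tw_t/2\le pwt\le p_tw_t .$$
If $p_t\le p$, then $w_t\le Kw$, and the right inequality gives $p_t\ge p/(2K)$. In all cases, therefore,
$$p_t\ge\frac p{2K},\qquad w_t\le4Ktw. \tag{13}$$
Set $\vartheta=r/w\le1$ and $\Lambda=p_tw_t\vartheta$. The definitions of $r$ and $h$ give
$$tpr\le\Lambda\le2tpr,\qquad np_th^d\vartheta^2\ge\frac{L^6}{2K}\ge\frac{L^2}2. \tag{14}$$
Lemma 2 and the Cauchy–Schwarz inequality give, for $e\in\mathcal H$,
$$\|e-\Pi e\|_h\le Cr\|e\|_{\mathcal H},\qquad\|\psi_x\|_{\mathcal H}\le Crh^{-d/2}. \tag{15}$$

**Step 2: the basic inequality.** Define
$$e_\pm=\frac{\widehat f-t^2\sigma^2}{2t\sigma}\pm(\widehat m-m_0),\qquad a_\pm=\sigma(X)(\pm\varepsilon-t),\qquad\xi_\pm=\tau t\sigma(X)-2(a_\pm)_+ .$$
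By symmetry and (3), $\mathbb E[\xi_\pm\mid X]=0$. The tangent bound
$$0\le\sqrt{\widehat f}\le t\sigma+\tfrac12(e_++e_-)$$
implies $\big(|Y-\widehat m|-\sqrt{\widehat f}\big)_+^2\ge\sum_\pm(a_\pm-e_\pm)_+^2$.

We compare the solution with $(m_0,t^2\sigma\otimes\sigma)$, whose operator has trace at most $t^2B^2$. By a fourth-moment bound, $J^\star\le P_n(\sigma^2\varepsilon^2)\le C$ with probability at least $1-Cn^{-2}$. Proposition 1 then gives
$$\sum_\pm P_n\big[\xi_\pm e_\pm+D(a_\pm,e_\pm)\big]+\lambda\operatorname{tr}\widehat A\le C\lambda t^2, \tag{16}$$
where $D(a,e)=(a-e)_+^2-(a)_+^2+2(a)_+e\ge0$.

The next two steps hold uniformly over $e\in\mathcal H$ and for either sign, which we omit.

**Step 3: the linear term.** By (6), $\mathbb E[|\xi|^k\mid X]\le k!\,C^kp_tw_t^k$. We apply Bernstein's inequality with $y=CL$ to two kinds of variables:

- the scalars $h^{-d}\xi\mathbf 1_Q(X)P(X)$, for each of the at most $n$ cubes and each monomial $P$ of degree less than $s$ in the rescaled coordinates of $Q$;
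- the $\mathcal H$-valued variable $r^{-1}\xi\psi_X$.

For all of them we can take $v=Cp_tw_t^2h^{-d}$ and $M=Cw_th^{-d}$. With probability at least $1-Cn^{-2}$, all their empirical means are bounded in norm by
$$Cp_tw_t\left(\sqrt{\frac L{np_th^d}}+\frac L{np_th^d}\right)\le CL^{-1/2}\Lambda,$$
by (14). Writing $e(x)=\Pi e(x)+\langle e,\psi_x\rangle$ and using (15), we obtain
$$|P_n(\xi e)|\le CL^{-1/2}\Lambda\,\big(\|e\|_h+r\|e\|_{\mathcal H}\big). \tag{17}$$

**Step 4: the curvature.** If $a\ge a_0\ge0$, then
$$D(a,e)\ge2a_0|e|-a_0^2 .$$
Indeed, $D(a,e)$ equals $e^2$ for $e\le a$, and $2ae-a^2$ otherwise. Take $a_0=\vartheta w_t/(2B)$. Then $a\ge a_0$ on the event $\{\pm\varepsilon\ge t+w_t/2\}$. This event is independent of $X$ and has probability at least $p_t/4$, by (6).

Split each cube into the fixed number of subcubes described in A.1. By (14) and Chernoff's bound, with probability at least $1-Cn^{-2}$, every subcube contains at least $\lceil cnp_th^d\rceil$ observations in this event. Retain exactly that many in each subcube, and discard the other terms $D\ge0$. The total number retained is of order $np_t$.

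The average of $|\Pi e|$ over the retained points is at least $c\|\Pi e\|_h$. The average of $|e-\Pi e|$ is at most $\|e-\Pi e\|_h$. Since $a_0\le CKtr$ by (13), equation (15) yields
$$P_nD(a,e)\ge c\Lambda\|e\|_h-C\Lambda r\big(\|e\|_{\mathcal H}+Kt\big). \tag{18}$$

**Step 5: conclusion.** Sobolev calculus gives $\|e_\pm\|_{\mathcal H}\le C(t^{-1}\operatorname{tr}\widehat A+t)$. Combining (16)–(18),
$$c\Lambda\sum_\pm\|e_\pm\|_h+\lambda\operatorname{tr}\widehat A\le C\Lambda r\big(t^{-1}\operatorname{tr}\widehat A+Kt\big)+C\lambda t^2 .$$
By (14), $\Lambda r/t\le2\lambda/L$, so the trace on the right is absorbed by the trace on the left. Also $\lambda t^2/\Lambda\le Ltr$. Thus $\sum_\pm\|e_\pm\|_h\le Ct(K+L)r$. The claim follows from
$$\widehat m-m_0=\tfrac12(e_+-e_-),\qquad\big|\sqrt{\widehat f}-t\sigma\big|\le|e_++e_-| .\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 1

Apply Proposition 2 to every candidate with $W(p)\le L^4w$, taking $K=\max(1,W(p)/w)$. This is a deterministic family of $O(L^2)$ candidates.

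Now condition on the pre-training data. For a candidate and one of its cubes, let $\bar F_Q(y)=\mathbb P(Z>y\mid X\in Q)$. This function is continuous, and $nph^d\ge L^6$. Chernoff's bound, applied to $N_Q$ and then to the order statistics, shows that with probability at least $1-n^{-2}$,
$$u/2\le\bar F_Q(q_Q(u))\le2u\qquad\text{for }u\in\{p/64,\ p/8\}, \tag{19}$$
for all candidates and cubes. We work on the intersection of these events, which has probability at least $1-1/n$.

**Accepted candidates satisfy the hypothesis of Proposition 2.** Put $u=p/64$. The two monotonicity claims of Lemma 1 give
$$g(z)\le\frac{G(z)+u}{W(u)}\qquad\text{for almost every }z\ge0 .$$
Given $X=x$, the event $\{Z>y\}$ is either certain, or states that $\varepsilon$ lies outside an interval whose endpoints move with $y$ at speed $1/\sigma(x)\le B$. At either endpoint $z$, the density of $\varepsilon$ is $g(|z|)/2$, and $G(|z|)\le2\mathbb P(Z>y\mid X=x)$. Averaging over $x\in Q$, we obtain, almost everywhere,
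$$-\bar F_Q'(y)\le B\,\frac{2\bar F_Q(y)+u}{W(u)} .$$
By (19), between $q_Q(8u)$ and $q_Q(u)$ the function $\bar F_Q$ is at most $16u$ and drops by at least $2u$. Hence
$$q_Q(u)-q_Q(8u)\ge\frac{W(u)}{17B}\ge cW(p).$$
Acceptance in (5) therefore implies $W(p)\le CL^3w\le L^4w$.

**Every candidate with $w\ge W(p)$ is accepted.** By Proposition 2 with $K=1$, there is a cube $Q$ on which
$$|Z-\sigma(X)(R-t)|\le e:=CL^2r .$$
Thus $\bar F_Q(-e)\ge p_t\ge p/2$. By (6) and (13), $\bar F_Q(e+CL^2w)<p/128$. Using (19) and $r\le w$, we conclude that
$$q_Q(p/64)-q_Q(p/8)\le2e+CL^2w\le L^3w .$$

**One such candidate has $r\le CL^6r_n$.** We first show that $r_{n'}\le L^6r_n$. Given $p$ in (4), take $p'=\min(L^6p,1)$. Since $W(p)/p$ is nonincreasing,
$$\frac{W(p')^2}{n'p'}\le L^{12}\,\frac{W(p)^2}{np}.$$
The second term of (4) is unchanged if $p'=L^6p$. If $p'=1$, it is dominated by the first, because $W(1)\ge1$. This proves the claim.

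Take $p^\circ$ attaining $r_{n'}$ within a factor two. Choose a power of two $p\in(p^\circ/4,p^\circ/2]$, and let $w$ be the smallest power of two with
$$w\ge\max\{W(p),(n'p)^{-s/d}\}.$$
Then $r\le w$ and $r\le Cr_{n'}=o(1)$. Also $w\le2$, since $(n'p)^{-s/d}\le Cr_{n'}$. So $(p,w)$ is a candidate, and it is accepted.

**Conclusion.** The selected candidate has $r\le CL^6r_n$ and $W(p)\le L^4w$. Proposition 2 gives the two $L^1$ bounds with error $CL^{11}r_n$. Replacing $\widehat f$ by $\max(\widehat f,1/n)$ can only reduce the error, since $t\sigma\ge1/(2B)$.

Let $F^\star(q)=\mathbb P(R\le tq)$. By $g\le1$ and the total variation bound of Lemma 1,
$$\|F_x-F^\star\|_\infty\le B\Big(|\widehat m(x)-m_0(x)|+\big|\sqrt{\widehat f(x)}/t-\sigma(x)\big|\Big).$$
Since $\Delta(\widehat S)\le2\mathbb E\|F_X-F^\star\|_\infty$, the high-probability bound follows. The bound in expectation uses $\Delta\le1$ and $r_n\ge1/n$. ∎

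For Corollary 1, marginal coverage is the usual split conformal guarantee. The last display and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$G(t\widehat q_\alpha)=\alpha+O_{\mathbb P}(L^{11}r_n+n^{-1/2}).$$
As $g\ge G/2$, the difference $t\widehat q_\alpha-z_\alpha$ has the same order. Combine this with the $L^1$ bounds of Theorem 2. ∎

### A.6 Proof of Theorem 3

Write $r=r_n$, $e=r/L^2$ and $p_0=r^{-d/s}/n$. The bounds following (4) give $1/n\le p_0<1$. Let $z_0=z_{p_0}$, so that $z_0\le2L$ by (6).

**A Hellinger bound.** For $p>p_0$, the second term in (4) is less than $r$, so the first is at least $r$. This means that $W(p)^2\ge r^2p/p_0$. The hazard rate $\mathfrak h=g/G$ therefore satisfies
$$\frac14\le\mathfrak h(z)^2\le\frac{p_0}{r^2G(z)}\le\frac1{r^2},\qquad0\le z<z_0. \tag{20}$$
Log-concavity gives $0\le-(\log g)'\le\mathfrak h$ almost everywhere.

For $0\le e'\le e$, let $g_{e'}$ be the density of $(1+e')R$. On $[0,z_0)$,
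$$|\log(g_{e'}/g)|\le e\big(1+z\mathfrak h(z)\big)\le CeL\,\mathfrak h(z)\le1 .$$
By (20),
$$\int_0^{z_0}(\sqrt{g_{e'}}-\sqrt g)^2\le Ce^2L^2\frac{p_0}{r^2}\int_0^{z_0}\frac gG=\frac{Cp_0\log(1/p_0)}{L^2}\le Cp_0 .$$
The remaining integral is at most
$$G(z_0)+G\big(z_0/(1+e')\big)\le p_0\big(1+\exp(ez_0/r)\big)\le4p_0 .$$
The squared Hellinger distance between $\varepsilon$ and $(1+e')\varepsilon$ is thus at most $Cp_0$.

**Separation.** Fix $x$ and an interval score. When $\sigma(x)=1$, the score has a continuous conditional law, so some sublevel interval has probability $3/4$. This interval contains $0$, and one of its endpoints $y$ satisfies $G(|y|)\in[1/4,1/2]$. By Lemma 1, $|y|\ge1/2$ and $g(|y|)\ge1/8$.

Changing $\sigma(x)$ to $1+e$ increases the tail beyond that endpoint by at least $e/64$, and does not decrease the other tail. The two conditional laws of the score are therefore at Kolmogorov distance at least $e/64$.

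**Assouad's argument.** Partition $\mathcal X$ into cubes $Q_j$ of side $h$, where $h^s$ is of order $e$. Let $\chi_j$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in $Q_j$ and equal to $1$ on the concentric cube $Q_j^\circ$ of half the side. For a binary vector $\omega$, put
$$\sigma_\omega=1+e\sum_j\omega_j\chi_j .$$
We have $\|\sigma_\omega-1\|_{\mathcal H}\le Ceh^{-s}$. A suitable constant in the choice of $h$ ensures that $(0,\sigma_\omega)\in\Theta$.

Suppose that $\omega$ and $\omega'$ differ only at $j$. The squared Hellinger distance between the two samples is at most
$$Cnh^dp_0\le C(e/r)^{d/s}=o(1).$$
For a fixed score, define
$$\ell_j(\omega)=\mathbb E\big[\mathbf 1\{X\in Q_j^\circ\}\,\|F_X^\omega-F^\omega\|_\infty\big].$$
Lemma 1 gives $\|F^\omega-F^{\omega'}\|_\infty\le Ch^de$. By the separation above and the triangle inequality,
$$\ell_j(\omega)+\ell_j(\omega')\ge\mathbb P(X\in Q_j^\circ)\big(e/64-Ch^de\big)\ge ch^de .$$
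The two sample laws have total variation distance at most $1/2$. Hence, for any procedure,
$$\mathbb E_\omega\ell_j(\omega)+\mathbb E_{\omega'}\ell_j(\omega')\ge ch^de .$$
Under $\sigma_\omega$, we have $\Delta(S)\ge\sum_j\ell_j(\omega)$. Averaging over $\omega$ and summing over the $h^{-d}$ cubes gives
$$\sup_\omega\mathbb E_\omega\Delta(S)\ge ce=c\,r_n/L^2 .\qquad∎$$
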